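# Stable measure modification of classical orthogonal polynomials via the tridiagonal part of the Gram matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $n\times n$ Gram matrix of the measure modification problem has $2n-1$ degrees of freedom, customarily supplied as the first column of the infinite matrix: the modified moments. We ask which entries should be supplied. The first column has a superpolynomial condition number for every reference measure of unbounded support. For the weight $e^{-x}$, this number is $9^n$ up to a factor $\mathcal O(n)$. The main diagonal and first superdiagonal also determine the Gram matrix. Their condition number is $\Theta(n)$ for Hermite polynomials, $\mathcal O(n\log n)$ for Laguerre polynomials with $\alpha\ge0$, and $\mathcal O(n^2)$ for every classical family. In general, if the off-diagonal recurrence coefficients and their reciprocals are polynomially bounded, it is polynomial exactly when the reference measure satisfies a polynomial $L^2$ Markov inequality. From these two diagonals, we compute the connection coefficients and the modified Jacobi matrix in $7n^2+\mathcal O(n)$ flops. We prove that the algorithm does not break down, and bound its backward and forward errors, provided the Gram matrix is not too ill-conditioned for the working precision.

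## 1. Introduction

Let $\lambda$ be a probability measure and $\mu$ a positive measure on $\mathbb R$, each with infinite support and finite moments. Write $\mathbf P(x)=(p_0(x)\ \ p_1(x)\ \cdots)$ and $\mathbf Q(x)$ for their orthonormal polynomials, with positive leading coefficients, and $X$ and $Y$ for their Jacobi matrices:
$$x\mathbf P(x)=\mathbf P(x)X,\qquad x\mathbf Q(x)=\mathbf Q(x)Y.$$
The reference coefficients $b_k=X_{k,k}$ and $a_k=X_{k,k+1}>0$ are known. The measure modification problem is to find $Y$ and the upper-triangular connection matrix $R$ in $\mathbf P(x)=\mathbf Q(x)R$.

Indices start at $0$, and terms with a negative index vanish. Throughout, $n\ge2$. The leading $k\times k$ section of a matrix $A$ is $A_k$, and its leading $n\times(n-1)$ section is $\underline A$.

**Proposition 1.1** (see [6, 9]). *The Gram matrix $W=\int\mathbf P^\top\mathbf P\,\mathrm d\mu$ satisfies $W=R^\top R$ and $WX=XW$. Moreover, $RX=YR$.*

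Entrywise, the commutation relation reads:
$$a_kW_{j,k+1}=a_{j-1}W_{j-1,k}+b_jW_{j,k}+a_jW_{j+1,k}-b_kW_{j,k}-a_{k-1}W_{j,k-1}.\tag{1.1}$$
Gumerov, Rigg and Slevinsky [9] use (1.1) to build $W_n$ from the modified moments $W_{s,0}$, $0\le s\le 2n-2$, and then factor it in $\mathcal O(n^2)$ flops. For a well-conditioned Laguerre–Gram matrix, they find that the recurrence needs about $3n$ bits of precision. They also observe that it is stable when run backward from the last two columns of $W_n$, if those can be obtained.

The product $p_jp_k$ has degree $j+k$, so any choice of one entry from each antidiagonal determines $W$, and serves all $n$ at once. *Which choices determine it stably?*

**Definition 1.2.** A *path* $S$ is a sequence of positions $(j_s,s-j_s)$, $s\ge0$, with $0\le j_s\le s/2$. For a linear functional $\mathcal L$ on polynomials, let $W_n[\mathcal L]=(\mathcal L(p_jp_k))_{0\le j,k<n}$. The condition number of $S$ is:
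$$\kappa_n(S)=\max\big\{\|W_n[\mathcal L]\|_F:\ |\mathcal L(p_{j_s}p_{s-j_s})|\le1\ \text{ for }0\le s\le2n-2\big\}.$$
We write $\kappa_n^{\rm col}$ when $j_s=0$ and $\kappa_n^{\rm diag}$ when $j_s=\lfloor s/2\rfloor$. The data on the second path are the *diagonal moments*:
$$\nu_{2k}=\int p_k^2\,\mathrm d\mu,\qquad \nu_{2k+1}=\int p_kp_{k+1}\,\mathrm d\mu.$$

By linearity, errors of size $\epsilon$ in the data leave $W_n$ uncertain by $\epsilon\kappa_n(S)$, whatever $\mu$ is and whatever algorithm is used. In §2, we estimate these numbers for an arbitrary reference measure. For $\mathrm d\lambda=e^{-x}\mathrm dx$ on $(0,\infty)$, the outcome is:
$$\frac{9^{n-1}}n\le\kappa_n^{\rm col}\le\frac{9^n}8,\qquad n-1\le\kappa_n^{\rm diag}\le\sqrt2\,n(4+\log n).$$
In §3, we compute $R_n$ and $\underline Y$ directly from the diagonal moments and analyze the rounding errors.

Modified moments go back to Sack and Donovan [15], Gautschi [6] and Wheeler [18]. Their conditioning is studied by Gautschi [6, 7], Fischer [5], and Beckermann and Bourreau [1]. Polynomial bounds are known for suitable measures on finite intervals, and poor behaviour on infinite intervals has long been seen in examples.

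Two special cases anticipate the diagonal moments. For Chebyshev polynomials, they are equivalent to modified moments by the doubling identities, as used by Golub and Kent [8]. Also, Fischer [5] expresses the derivatives of $Y$ through the products $q_k^2$ and $q_kq_{k+1}$ of the unknown family, which describes the sensitivity of $Y$ to our data at the single point $\mu=\lambda$. We know of no earlier analysis of these data for general $\lambda$ and $\mu$.

## 2. Conditioning of the Gram matrix

### 2.1. From the first column

The first column is governed by the Nikolskii constant:
$$N_n=\max_{0\ne p,\ \deg p<n}\|p\|_{L^4(\lambda)}^2\big/\|p\|_{L^2(\lambda)}^2.$$

**Theorem 2.1.**

1. *For every $\lambda$, $N_n\le\kappa_n^{\rm col}\le\sqrt2\,nN_n$.*
2. *If $\lambda$ has unbounded support, then $\sum_{i\ge0}2^{-i}\log\kappa^{\rm col}_{2^i+1}=\infty$. In particular, $\kappa_n^{\rm col}>\exp(n/\log^2n)$ for infinitely many $n$.*
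3. *If $\mathrm d\lambda=e^{-x}\mathrm dx$ on $(0,\infty)$, then $9^{n-1}/n\le\kappa_n^{\rm col}\le9^n/8$.*

*Proof.* On polynomials of degree at most $2n-2$, we have $\mathcal L(f)=\int fg\,\mathrm d\lambda$ with $g=\sum_{s\le2n-2}\mathcal L(p_s)p_s$. The Cauchy–Schwarz inequality gives:
$$\|W_n[\mathcal L]\|_2=\max_{\deg p<n,\ \|p\|_{L^2}=1}|\mathcal L(p^2)|\le N_n\|g\|_{L^2},$$
with equality when $g$ is the square of a polynomial attaining $N_n$. Part 1 follows by comparing norms.

For part 2, the polynomial $x^m$ shows that $N_{m+1}\ge(\|x\|_{L^{4m}}/\|x\|_{L^{2m}})^{2m}$. Taking $m=2^i$ and telescoping:
$$\sum_{i=0}^I2^{-i-1}\log N_{2^i+1}\ge\log\frac{\|x\|_{L^{2^{I+2}}}}{\|x\|_{L^2}}.$$
The right-hand side tends to infinity because the support is unbounded.

In part 3, $p_k=(-1)^kL_k$, and the coefficients in $p_jp_k=\sum_sc_{j,k,s}p_s$ are nonnegative [4]. The maximum in Definition 1.2 is therefore attained when $\mathcal L(p_s)=1$ for all $s$. The multiplication formula [3, Eq. 18.18.12] states that:
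$$p_k(2x)=\sum_{i=0}^k\binom ki2^ip_i(x).$$
Thus the extremal functional is $\mathcal L(f)=\int_0^\infty f(2x)e^{-x}\mathrm dx$, and:
$$\frac{9^k}{k+1}\le\mathcal L(p_k^2)=\sum_{i=0}^k\Big[\binom ki2^i\Big]^2\le9^k.$$
As $W_n[\mathcal L]$ is positive-definite, its Frobenius norm lies between its last diagonal entry and its trace. ∎

### 2.2. From the diagonal

Let $D$ be the strictly upper-triangular matrix with $\frac{\mathrm d}{\mathrm dx}\mathbf P(x)=\mathbf P(x)D$. Differentiating $x\mathbf P=\mathbf PX$ gives $DX-XD=I$, and comparing leading coefficients gives $D_{k-1,k}=k/a_{k-1}$. Set:
$$M_n=\|D_n\|_F=\Big(\sum_{k<n}\|p_k'\|_{L^2(\lambda)}^2\Big)^{1/2},\qquad\bar a_n=\max_{k\le n-2}a_k.$$
In particular, $\bar a_nM_n\ge n-1$.

**Definition 2.2.** For symmetric $Z\in\mathbb R^{n\times n}$, let:
$$\tau(Z)=\max_{|j-k|\le1}|Z_{j,k}|,\qquad\nabla Z=(ZX_n-X_nZ)_{n-1}.$$

The skew-symmetric matrix $\nabla Z$ holds the residuals of (1.1), so $\nabla W_n[\mathcal L]=0$ for every $\mathcal L$. The next lemma controls both data errors and rounding errors.

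**Lemma 2.3.** *Every symmetric $Z\in\mathbb R^{n\times n}$ satisfies:*
$$\|Z\|_F\le M_n\big(6\bar a_n\tau(Z)+\|\nabla Z\|_F\big).$$

*Proof.* Let $U$ be the strictly upper-triangular part of $Z$, and let $F=UX_n-X_nU$, which is upper triangular. Fix $1\le k<n$, and put $z=(U_{0,k},\dots,U_{k-1,k})^\top$. Then:
$$F_k=U_kX_k-X_kU_k+a_{k-1}ze_{k-1}^\top.$$
If $v$ is a unit eigenvector of $X_k$, the commutator drops out of the quadratic form:
$$v^\top F_kv=a_{k-1}v_{k-1}\,v^\top z.\tag{2.1}$$
The same calculation applies to $D_n$ in place of $U$. In that case $F_k=I$, and $z$ becomes the coefficient vector $d$ of $p_k'$, so that $1=a_{k-1}v_{k-1}\,v^\top d$. Combining the two identities:
$$v^\top z=(v^\top F_kv)(v^\top d).$$
Summing squares over an orthonormal eigenbasis gives $\|z\|_2\le\|F_k\|_2\|p_k'\|_{L^2}$. Summing over $k$ then gives $\|U\|_F\le\|F_{n-1}\|_2M_n$.

With $\Lambda$ the diagonal part of $Z$, we have $ZX_n-X_nZ=F-F^\top+\Lambda X_n-X_n\Lambda$. Hence $F_{n-1}$ is the strictly upper-triangular part of $\nabla Z$ plus a bidiagonal matrix, whose entries at $(j,j)$ and $(j,j+1)$ are:
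$$a_jZ_{j,j+1}-a_{j-1}Z_{j-1,j}\qquad\text{and}\qquad a_j(Z_{j+1,j+1}-Z_{j,j}).$$
Thus $\|F_{n-1}\|_2\le4\bar a_n\tau(Z)+\|\nabla Z\|_F/\sqrt2$, and:
$$\|Z\|_F^2\le n\tau(Z)^2+M_n^2\big(4\sqrt2\,\bar a_n\tau(Z)+\|\nabla Z\|_F\big)^2.$$
The claim follows from $n\le2(n-1)^2\le2\bar a_n^2M_n^2$ and $\sqrt{34}<6$. ∎

Eq. (2.1) is the identity by which Paige [14] explained the loss of orthogonality in the Lanczos process; see also [2, §2.1]. There, the last component $v_{k-1}$ becomes tiny when a Ritz value converges. Here, the tridiagonal matrix is fixed in advance, and the comparison with $D$ bounds the effect of all these components at once.

**Theorem 2.4.** *For every $\lambda$:*
$$\sqrt2\,M_n\min_{1\le k<n}\frac{a_{k-1}}k\ \le\ \kappa_n^{\rm diag}\ \le\ 6\bar a_nM_n.$$
*If $a_k$ and $1/a_k$ are polynomially bounded in $k$, then $\kappa_n^{\rm diag}$ is polynomially bounded if and only if there are constants $C,c$ such that $\|p'\|_{L^2(\lambda)}\le Cn^c\|p\|_{L^2(\lambda)}$ whenever $\deg p<n$.*

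*Proof.* The upper bound is Lemma 2.3 with $\nabla Z=0$. For the lower bound, take $\mathcal L(f)=\int f'\,\mathrm d\lambda$. Then $W_n[\mathcal L]=D_n+D_n^\top$ has Frobenius norm $\sqrt2M_n$, zero diagonal, and superdiagonal entries $k/a_{k-1}$. Finally, the best constant in the Markov inequality is $\|D_n\|_2$, and $\|D_n\|_2\le M_n\le\sqrt n\|D_n\|_2$. ∎

Under the same hypothesis, the proof shows that an infinitesimal translation of $\lambda$ is the worst perturbation up to polynomial factors.

**Corollary 2.5.** *For every Hermite, Laguerre and Jacobi family, $\kappa_n^{\rm diag}=\mathcal O(n^2)$, with a constant depending on the parameters $\alpha,\beta>-1$.*

*Proof.* It suffices to verify Table 1. The first two rows follow from $p_k'=\sqrt{2k}\,p_{k-1}$ and from $(L_k^{(\alpha)})'=-\sum_{j<k}L_j^{(\alpha)}$ with $\|L_j^{(\alpha)}\|_{L^2(\lambda)}^2=\binom{j+\alpha}j$.

For the third row, the Gauss weight at a zero $x_l$ of $p_k$ is $(2k+\alpha+\beta+1)/[(1-x_l^2)p_k'(x_l)^2]$ by [16, Eq. (15.3.1)]. Therefore:
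$$\frac{\|p_k'\|^2_{L^2}}{2k+\alpha+\beta+1}=\sum_l\frac1{1-x_l^2}=\frac12\Big[\frac{p_k'(1)}{p_k(1)}-\frac{p_k'(-1)}{p_k(-1)}\Big]=\frac{k(k+\alpha+\beta+1)}4\Big[\frac1{\alpha+1}+\frac1{\beta+1}\Big],$$
where the last step evaluates Jacobi's differential equation at $\pm1$. ∎

**Table 1.** The classical weights, normalized to unit mass.

| weight | $\lVert p_k'\rVert_{L^2}^2$ | $M_n$ | entries of $X_n$ |
|---|---|---|---|
| $e^{-x^2}$ | $2k$ | $\mathcal O(n)$ | $\mathcal O(\sqrt n)$ |
| $x^\alpha e^{-x}$ | $k/(\alpha+1)$ | $\mathcal O(n)$ | $\mathcal O(n)$ |
| $(1-x)^\alpha(1+x)^\beta$ | $\dfrac{k(k+\alpha+\beta+1)(2k+\alpha+\beta+1)(\alpha+\beta+2)}{4(\alpha+1)(\beta+1)}$ | $\mathcal O(n^2)$ | $\mathcal O(1)$ |

**Remark 2.6.** Theorem 2.4 also covers nonclassical weights. For $e^{-|x|^\beta}$ with $\beta>1$, the Markov inequality holds with $c=1-1/\beta$, and $a_n=\mathcal O(n^{1/\beta})$ [11]. Hence $\kappa_n^{\rm diag}=\mathcal O(n^{3/2})$.

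For Hermite and Laguerre polynomials, Appendix A determines the exact power of $n$.

**Theorem 2.7.** *For Hermite polynomials, $n\le\kappa_n^{\rm diag}\le\sqrt2\,n$. For Laguerre polynomials with $\alpha\ge0$:*
$$\frac{n-1}{\sqrt{\alpha+1}}\le\kappa_n^{\rm diag}\le\sqrt2\,n(4+\log n).$$

For scale, a matrix whose entries are all as large as the data errors already accounts for the factor $n$.

### 2.3. From other paths

For these two families, every stable path stays near the diagonal.

**Theorem 2.8.** *Let $\mathbf P$ be a Hermite or Laguerre family, let $S$ be a path, and put $r_s=\lfloor s/2\rfloor-j_s$. Then:*
$$\kappa_n(S)\ge\exp\frac{r_s^2}{s+1}\qquad\text{for }0\le s\le2n-2.$$
*In particular, $\kappa_n(S)$ can be polynomially bounded only if $r_s=\mathcal O(\sqrt{s\log s})$.*

*Proof.* Let $\mathcal L$ have datum $1$ at position $s$ of the path and $0$ at all others, so that it annihilates polynomials of degree less than $s$. Put $j=\lfloor s/2\rfloor$ and $k=\lceil s/2\rceil<n$. The leading coefficient of $p_m$ is $(a_0\cdots a_{m-1})^{-1}$, and $a_m^2/(m+1)$ is nondecreasing. Therefore:
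$$\mathcal L(p_jp_k)=\prod_{i=1}^{r_s}\frac{a_{k+i-1}}{a_{j-i}}\ge\prod_{i=1}^{r_s}\sqrt{\frac{k+i}{j-i+1}}\ge\exp\sum_{i=1}^{r_s}\frac{2i-1}{s+1},$$
where we used $\frac12\log(x/y)\ge(x-y)/(x+y)$ for $x\ge y>0$. ∎

## 3. Stable fast Cholesky factorization of the Gram matrix

We use the standard model of floating-point arithmetic with unit roundoff $u$, without overflow or underflow [10]. The stored $a_k$ and $b_k$ may have relative errors of at most $u$. The supplied diagonal moments satisfy:
$$|\hat\nu_s-\nu_s|\le\epsilon\omega,\qquad\omega=\max_{k<n}W_{k,k}.$$
One elementary estimate is used repeatedly. If $\hat y$ is the computed value of $(\sum_is_it_i)/d$, with at most five terms and at most one stored coefficient per term, then each term suffers at most six roundings. For $u\le1/42$:
$$\Big|d\hat y-\sum_is_it_i\Big|\le7u\Big(|d\hat y|+\sum_i|s_it_i|\Big).\tag{3.1}$$

To obtain $W_n$ itself, we start from the diagonal moments and apply (1.1) for $k=1,\dots,n-2$ and $0\le j<k$. This fills the upper triangle in $\mathcal O(n^2)$ flops. Let $\hat W$ be the computed symmetric matrix.

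**Theorem 3.1.** *Let $\xi_X$ be the largest absolute entry of $\underline X$. If $84u\xi_XM_n\le1$, then:*
$$\|\hat W-W_n\|_F\le12\,\xi_XM_n(\epsilon+7u)\|W_n\|_F.$$

*Proof.* Since $\xi_XM_n\ge1$, (3.1) applies. Let $Z=\hat W-W_n$, so that $\tau(Z)\le\epsilon\|W_n\|_F$. The entrywise absolute value of $\underline X$ has $2$-norm at most $3\xi_X$. Hence:
$$\|\nabla Z\|_F=\|\nabla\hat W\|_F\le42u\xi_X(\|W_n\|_F+\|Z\|_F).$$
Apply Lemma 2.3 and absorb the term in $\|Z\|_F$. ∎

The factorization need not pass through $W_n$. When both Jacobi matrices are known, $RX=YR$ is a familiar recurrence for the columns of $R$; see, for example, [17]. When $Y$ is unknown, its previously computed rows still give all but the last two entries of the next column. Two diagonal moments supply those entries, which in turn give the next row of $Y$.

**Algorithm 3.2** (Cholesky factorization from diagonal moments).

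**Require:** $\underline X$ and $\nu_0,\dots,\nu_{2n-2}$.

Set $R_{0,0}=\sqrt{\nu_0}$. For $k=0,\dots,n-2$:

1. For $0\le j<k$, set $R_{j,k+1}=(Y_{j,j-1}R_{j-1,k}+Y_{j,j}R_{j,k}+Y_{j,j+1}R_{j+1,k}-b_kR_{j,k}-a_{k-1}R_{j,k-1})/a_k$.
2. Set $R_{k,k+1}=\big(\nu_{2k+1}-\sum_{j<k}R_{j,k}R_{j,k+1}\big)/R_{k,k}$.
3. Set $R_{k+1,k+1}=\big(\nu_{2k+2}-\sum_{j\le k}R_{j,k+1}^2\big)^{1/2}$.
4. Set $Y_{k,k}=(a_kR_{k,k+1}+b_kR_{k,k}-Y_{k,k-1}R_{k-1,k})/R_{k,k}$.
5. Set $Y_{k+1,k}=Y_{k,k+1}=a_kR_{k+1,k+1}/R_{k,k}$.

**Ensure:** $W_n=R_n^\top R_n$ and $R_n\underline X=\underline YR_{n-1}$.

Steps 1, 4 and 5 are the entries of column $k$ of $RX=YR$, and steps 2 and 3 are entries of $W=R^\top R$. The algorithm is therefore correct in exact arithmetic. It costs $7n^2+\mathcal O(n)$ flops, and needs $\mathcal O(n)$ storage if only $\underline Y$ is wanted.

Backward stability of a fast Cholesky factorization is known for Hankel matrices [13], the Gram matrices of the monomials. The next theorem treats orthogonal polynomial bases. We say that the algorithm *completes* if every radicand is positive.

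**Theorem 3.3.** *Let $\delta=\epsilon+nu$, and let $\hat R$ and $\underline{\hat Y}$ be the computed outputs of Algorithm 3.2. Let $\xi$ be the largest absolute entry of $\underline X$ and $\underline Y$, and let $\hat\xi$ be that of $\underline X$ and $\underline{\hat Y}$.*

1. *If $\delta\le1/100$ and the algorithm completes, then $\|\hat R^\top\hat R-W_n\|_F\le100\,\hat\xi M_n\delta\omega$.*
2. *If $\eta:=200\,\xi M_n\delta\operatorname{cond}_2(W_n)\le1/10$, then the algorithm completes, and:*
$$\|\hat R^\top\hat R-W_n\|_F\le200\,\xi M_n\delta\omega,\qquad\|\hat RR_n^{-1}-I\|_F\le\eta,\qquad\|\underline{\hat Y}-\underline Y\|_F\le8\xi\eta.$$

*Proof.* Let $Z=\hat R^\top\hat R-W_n$, and let $\hat r_k$ be the columns of $\hat R$. The initialization and steps 2 and 3 are steps of the ordinary Cholesky algorithm. Their entrywise analysis [10, proof of Theorem 10.3] gives, for $|j-k|\le1$:
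$$|\hat r_j^\top\hat r_k-\hat\nu_{j+k}|\le\gamma\|\hat r_j\|_2\|\hat r_k\|_2,\qquad\gamma=\frac{(n+1)u}{1-(n+1)u}\le1.53\,nu.$$
It follows that $\|\hat r_k\|_2^2\le1.03\,\omega$ and $\tau(Z)\le(\epsilon+1.6\,nu)\omega$.

Let $E=\hat R\underline X-\underline{\hat Y}\hat R_{n-1}$. Its entries below the first subdiagonal vanish, and the others are the residuals of steps 1, 4 and 5. By (3.1):
$$|E|\le7u\big(|\hat R||\underline X|+|\underline{\hat Y}||\hat R_{n-1}|\big),\qquad\text{so}\qquad\|E\|_F\le42u\hat\xi\|\hat R\|_F.\tag{3.2}$$
Because $\hat R$ is triangular, $(\hat R^\top\hat RX_n)_{n-1}=\hat R_{n-1}^\top(\hat Y_{n-1}\hat R_{n-1}+E_{n-1})$. The matrix $\hat Y_{n-1}$ is exactly symmetric, so it cancels when the transpose is subtracted:
$$\nabla Z=\hat R_{n-1}^\top E_{n-1}-E_{n-1}^\top\hat R_{n-1}.$$
Thus $\|\nabla Z\|_F\le84u\hat\xi\|\hat R\|_F^2\le87\,nu\hat\xi\omega$, and Lemma 2.3 proves part 1.

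In part 2, $\xi M_n\ge1$ forces $\delta\le1/2000$. Put $H=\hat RR_n^{-1}-I$, and suppose for the moment that:
$$\text{the algorithm completes},\qquad\hat\xi<2\xi,\qquad\|H\|_F<\tfrac14.\tag{3.3}$$
Part 1 then gives the first bound. The matrix $H$ is upper triangular and satisfies $H+H^\top=R_n^{-\top}ZR_n^{-1}-H^\top H$. Hence $\sqrt2\|H\|_F\le\eta+\frac14\|H\|_F$, which gives the second bound. Substituting $\hat R=(I+H)R_n$ into the definition of $E$:
$$(\underline{\hat Y}-\underline Y)(I+H_{n-1})=H\underline Y-\underline YH_{n-1}-ER_{n-1}^{-1}.$$
Here $\|\underline Y\|_2\le3\xi$, and (3.2) gives:
$$\|ER_{n-1}^{-1}\|_F\le84u\xi\sqrt{1.03\,n\operatorname{cond}_2(W_n)}\le\tfrac12\xi\eta.$$
Therefore $\|\underline{\hat Y}-\underline Y\|_F\le6.5\,\xi\eta/0.9\le8\xi\eta$, which is the third bound. In particular, (3.3) implies the stronger statements:
$$\hat R_{k,k}\ge0.9R_{k,k},\qquad\hat\xi\le1.8\,\xi,\qquad\|H\|_F\le\tfrac1{10}.\tag{3.4}$$

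It remains to establish (3.3). Record the data errors and the relative rounding errors of the actual run, assigning zero to any operation that is not reached. Multiply them all by $t\in[0,1]$ and run the algorithm with these prescribed errors. The estimates above apply to each such run.

Let $\mathcal T$ be the set of $t$ for which (3.3) holds. It contains $0$, and it is open in $[0,1]$ by continuity. By (3.4), all divisors and radicands are bounded away from zero on $\mathcal T$. Induction over the operations then shows that the run completes at any limit point of $\mathcal T$ and satisfies (3.4) there. So $\mathcal T$ is also closed, and $1\in\mathcal T$. ∎

**Remark 3.4.** If both measures are supported in $[-1,1]$, then $\xi\le1$. In general, $\underline Y=R_n\underline XR_{n-1}^{-1}$ gives $\xi\le3\xi_X\sqrt{\operatorname{cond}_2(W_n)}$. By Table 1, a fixed classical family and any $\mu$ therefore lose at most $\mathcal O(\log n+\log\operatorname{cond}_2(W_n))$ bits between the diagonal moments and the Jacobi matrix.

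### 3.1. Computing diagonal moments

The preceding theorems take the diagonal moments as given. Like modified moments, they are linear in $\mu$, so different parts of a measure may be treated by different methods. An $N$-point quadrature rule and the three-term recurrence approximate all of them in $\mathcal O(nN)$ flops. For a step function times $e^{-x}$, the following formula gives them exactly in $\mathcal O(n)$ flops per breakpoint.

**Proposition 3.5.** *Let $t\ge0$ and $\Delta_j=e^{-t/2}[L_j(t)-L_{j-1}(t)]$. For $k,r\ge0$:*
$$\int_t^\infty L_k(x)L_{k+r}(x)e^{-x}\,\mathrm dx=\sum_{j=0}^k\Delta_j\Delta_{j+r}.$$

*Proof.* The generating function $\sum_kL_k(x)z^k=(1-z)^{-1}e^{-xz/(1-z)}$ yields the classical addition formula $e^{-t/2}L_k(t+y)=\sum_{j\le k}\Delta_jL_{k-j}(y)$. Substitute $x=t+y$ and use orthonormality. ∎

## 4. Examples

The bounds in this section are consequences of the theorems. We report no new numerical experiments.

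### 4.1. An arbitrary measure on $[-1,1]$

Take the Chebyshev reference measure, let $\mu$ be supported in $[-1,1]$, and put $m_s=\int T_s\,\mathrm d\mu$. Then $\nu_0=m_0$, $\nu_1=\sqrt2\,m_1$, and for $k\ge1$:
$$\nu_{2k}=m_0+m_{2k},\qquad\nu_{2k+1}=m_1+m_{2k+1}.$$
Algorithm 3.2 thus accepts the usual modified moments. Since $M_n=n(n-1)/\sqrt2$ and $\xi\le1$, it completes whenever $1420\,n^2\delta\operatorname{cond}_2(W_n)\le1$. In that case:
$$\|\hat R^\top\hat R-W_n\|_F\le142\,n^2(\epsilon+nu)\,\omega.$$
This residual bound does not involve $\operatorname{cond}_2(W_n)$ or any smoothness of $\mu$.

### 4.2. A Laguerre weight with a jump

The example of [9, §3.3] multiplies $e^{-x}$ by $4096$ on $[0,4)$. By Proposition 3.5 with $t=4$, and $p_k=(-1)^kL_k$:
$$\nu_{2k}=4096-4095\sum_{j\le k}\Delta_j^2,\qquad\nu_{2k+1}=4095\sum_{j\le k}\Delta_j\Delta_{j+1}.$$
Here $\xi_X\le2n$ and $M_n\le n/\sqrt2$. With correctly rounded diagonal moments, Theorem 3.1 bounds the relative error in $W_n$ by $136\,n^2u$. Hence $60+2\log_2n$ bits guarantee a relative error below $2^{-52}$.

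**Table 2.** Bits for a relative Frobenius error of $2^{-52}$ in $W_n$.

| $n$ | 32 | 64 | 128 | 256 | 512 | 1,024 |
|---|---|---|---|---|---|---|
| first column, measured in [9] in multiples of 64 | 192 | 256 | 448 | 896 | 1,664 | 3,328 |
| diagonal moments, proved sufficient | 70 | 72 | 74 | 76 | 78 | 80 |

The first row grows by $3.16$ bits per degree on average, in agreement with the rate $\log_29\approx3.17$ of Theorem 2.1. Since $\operatorname{cond}_2(W_n)\le4096$, Theorem 3.3 shows that $\mathcal O(\log n)$ guard bits also suffice for $R_n$ and $\underline Y$.

## 5. Conclusions & open directions

The first column of the Gram matrix is conditioned by a Nikolskii inequality, which has no polynomial constant on any unbounded support. Its tridiagonal part is conditioned by a Markov inequality, which has one for all classical weights and for the Freud weights of Remark 2.6.

Three questions remain.

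- The Markov inequality can fail. If a mass at $x=2$ is added to the Chebyshev measure, then $(x-2)T_k(x)$ has bounded norm and an exponentially large derivative. Which reference measures admit some polynomially conditioned path?
- When $W$ has bandwidth $b$, skipping the known zeros reduces Algorithm 3.2 to $\mathcal O(bn)$ flops, but (3.2) does not cover the skipped entries. Is this variant stable?
- Can the logarithm in Theorem 2.7 be removed?

## Appendix A. Hermite and Laguerre polynomials

We prove Theorem 2.7 by reading (1.1) as a recurrence between whole diagonals and applying the standard ladder-operator method [12].

Let $\theta=0$ for Hermite polynomials, where $a_k^2=(k+1)/2$ and $b_k=0$. Let $\theta=1$ for Laguerre polynomials, where $a_k^2=(k+1)(k+1+\alpha)$ and $b_k=2k+1+\alpha$. In both cases, each of $b_k$ and $a_k^2-a_{k-1}^2$ equals $2\theta k$ plus a constant for all $k\ge0$.

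Define infinite banded matrices by:
$$(B_rh)_j=a_{j+r}h_j-a_jh_{j+1},\qquad C_r=B_{r-1}\cdots B_0,\qquad C_0=I,\qquad\Omega=B_0^\top B_0.$$
Each $C_r$ is upper triangular with nonzero diagonal, so it maps the finitely supported sequences onto themselves. Let $f_r$ and $g_r$ be the polynomial solutions of:
$$y_{r+1}+2\theta r\,y_r+\big(x+\theta r(r-1)\big)y_{r-1}=0,\qquad r\ge1,\tag{A.1}$$
with $(f_0,f_1)=(1,0)$ and $(g_0,g_1)=(0,1)$. Finally, let $\pi_r(x)=\prod_{l<r}\big(x+\theta l(l+1)\big)$.

**Lemma A.1.** *For a linear functional $\mathcal L$, let $w^r=(\mathcal L(p_jp_{j+r}))_{j\ge0}$. For every finitely supported $h$:*
$$\langle C_rh,w^r\rangle=\langle f_r(\Omega)h,w^0\rangle+\langle B_0g_r(\Omega)h,w^1\rangle,\qquad\|C_rh\|_2^2=\langle h,\pi_r(\Omega)h\rangle.$$

*Proof.* For $r\ge1$, Eq. (1.1) with $k=j+r$ reads:
$$B_r^\top w^{r+1}+2\theta r\,w^r+B_{r-1}w^{r-1}=0.\tag{A.2}$$
The tridiagonal matrices $B_r^\top B_r$ and $B_{r-1}B_{r-1}^\top$ have the same off-diagonal entries $-a_ja_{j+r}$. Their diagonal entries are $a_{j+r}^2+a_{j-1}^2$ and $a_{j+r-1}^2+a_j^2$. Hence $B_r^\top B_r=B_{r-1}B_{r-1}^\top+2\theta rI$, and by induction:
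$$B_r^\top B_rC_r=C_r\big(\Omega+\theta r(r+1)I\big).$$
This gives $C_r^\top C_r=\pi_r(\Omega)$ and $C_r^\top B_{r-1}=(\Omega+\theta r(r-1)I)C_{r-1}^\top$. Multiplying (A.2) by $C_r^\top$ shows that the sequence $C_r^\top w^r$ satisfies (A.1) with $x=\Omega$. Therefore $C_r^\top w^r=f_r(\Omega)w^0+g_r(\Omega)B_0^\top w^1$. ∎

*Proof of Theorem 2.7.* Let the diagonal moments of $\mathcal L$ be bounded by $1$ for $s\le2n-2$. The later ones do not affect $W_n[\mathcal L]$, so we set them to zero. Then $\|w^0\|_2,\|w^1\|_2\le\sqrt n$.

In the Hermite case, one of $f_r$ and $g_r$ vanishes, and $f_r^2+xg_r^2=x^r=\pi_r$. Thus one of the vectors $f_r(\Omega)h$ and $B_0g_r(\Omega)h$ is zero, and the other has norm $\|C_rh\|_2$. Lemma A.1 gives $\|w^r\|_2\le\sqrt n$, and summing squares over the $2n-1$ diagonals proves the upper bound.

Choosing $C_rh=e_j$ shows that every entry of $W_n[\mathcal L]$ is a combination of diagonal moments whose coefficient vector has unit norm. By degree, only the first $2n-1$ moments occur. If these are independent random signs, the expected value of $\|W_n[\mathcal L]\|_F^2$ is $n^2$, which proves the lower bound.

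In the Laguerre case with $\alpha\ge0$, we have $a_{k-1}\ge k$, so the lower bound follows from Theorem 2.4 and Table 1. For the upper bound, the dual form of Hardy's inequality gives, for finitely supported $h$:
$$\langle h,\Omega h\rangle\ge\sum_{j\ge0}(j+1)^2(h_j-h_{j+1})^2\ge\tfrac14\|h\|_2^2.$$
Every finite section of $\Omega$ therefore has its spectrum in $[\frac14,\infty)$.

Write $x=\frac14+t^2$ with $t>0$. Direct substitution shows that $(-1)^r(\frac12+\mathrm it)_r$ solves (A.1), where $(\cdot)_r$ is the rising factorial. Moreover:
$$(\tfrac12+\mathrm it)_r=\sqrt{\pi_r}\,e^{\mathrm i\phi_r},\qquad0\le\phi_r=\sum_{l<r}\arctan\frac t{l+\frac12}\le t(2+\log r)\quad\text{for }r\ge1.$$
Matching initial values:
$$g_r=(-1)^{r-1}\sqrt{\pi_r}\,\frac{\sin\phi_r}t,\qquad f_r=(-1)^r\sqrt{\pi_r}\cos\phi_r+\frac{g_r}2.$$
Now $|\sin\phi_r|/t\le\min\{1/t,\ 2+\log r\}$ and $\sqrt x\le t+\frac12$. With $c_r=2+\frac12\log r$, it follows that $f_r^2\le c_r^2\pi_r$ and $xg_r^2\le c_r^2\pi_r$ on $[\frac14,\infty)$.

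For finitely supported $h$, a polynomial in $\Omega$ acts on $h$ as it does in a sufficiently large finite section. The spectral theorem thus bounds both $\|f_r(\Omega)h\|_2$ and $\|B_0g_r(\Omega)h\|_2$ by $c_r\|C_rh\|_2$. By Lemma A.1, for $1\le r<n$:
$$\|w^r\|_2\le c_r\big(\|w^0\|_2+\|w^1\|_2\big)\le(4+\log n)\sqrt n.$$
Summing squares over the $2n-1$ diagonals completes the proof. ∎
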